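# Almost Independent Parts Need Not Add Up: Nonnegative Additive Decompositions into Polymatroid Atoms Lock for 44 or More Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** System Information Decomposition (SID) splits the joint entropy of three variables into atoms, and counts synergy twice in the total. Lyu, Clark and Raviv showed that antichain lattices cannot carry this idea further, and asked for a structure that can. We allow any finite set of atoms and any summation rules under which conditional entropies and conditional mutual informations are nonnegative combinations of atoms, that is, any polymatroid rules. We ask that atoms be nonnegative, additive over independent systems, and non-locking: announcing a message to all variables changes an atom by at most a constant times the entropy of the message. For three variables we give an explicit SID with all three properties. For 44 or more variables we prove that no such decomposition exists. Nonnegativity and additivity alone force some atom to vanish on each of two systems and yet be arbitrarily large on their union, while the mutual information between the two systems is arbitrarily small. The cases of 4 to 43 variables remain open.

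## I. Introduction

Partial Information Decomposition (PID) [1] describes the dependence among random variables by dividing information into atoms, indexed by a lattice of antichains. With three sources, natural requirements on these atoms conflict [4]. Lyu, Clark and Raviv [2] traced the conflict to the rule that every atom is counted once in the whole. Their System Information Decomposition (SID) removes it for three variables by counting synergy twice in the joint entropy. They also proved that antichain atoms do not determine the total information in general [2], [3], and called for decompositions of joint entropy with richer atoms and summation rules.

It has been unclear how far this program can go. The known impossibility results [2]–[6], most of which are surveyed in [7], concern antichain atoms. They also impose an identity property, a chain rule, or prescribed values on special systems. A different set of atoms might escape all of them.

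We therefore leave the atoms and their polymatroid summation rules unspecified, and keep three properties shared by conditional entropy and conditional mutual information: nonnegativity, additivity, and absence of locking. The last two were studied for two-source PID by Rauh et al. [8]. This paper makes three contributions.

(i) We formulate entropy decompositions without a lattice, and show that an additive, non-locking atom is almost additive on almost independent systems.

(ii) We give a three-variable SID with all three properties. The redundancy used in [2] can make synergy negative.

(iii) We prove that for $n\ge44$ variables no finite set of atoms with polymatroid summation rules has all three properties. No redundancy axiom, symmetry, chain rule, or consistency between decompositions of different subsystems is assumed.

Section II sets up the framework, Section III treats three variables, and Section IV proves the impossibility result. Section V discusses its scope. The remaining proofs are in the Appendix.

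## II. Decompositions with General Summation Rules

A *system* is a tuple $\mathbf S=(S_1,\dots,S_n)$ of jointly distributed finite random variables. Logarithms are in base 2. For jointly distributed systems $\mathbf C,\mathbf D$, their *union* $\mathbf{CD}$ is the system whose $i$th variable is $(C_i,D_i)$, and $I(\mathbf C;\mathbf D)$ is the mutual information between the two tuples. For a finite variable $M$ jointly distributed with $\mathbf S$, the system $\mathbf S^M$ has $i$th variable $(S_i,M)$.

An *expression* is a linear combination of the symbols $H(S_A)$, $A\subseteq[n]$. It can be evaluated on any set function $r$ by substituting $r(A)$ for $H(S_A)$.

**Definition 1 (Summation Rule).** A summation rule is a polymatroid, that is, a monotone submodular function $r:2^{[n]}\to\mathbb R$ with $r(\varnothing)=0$.

The number $r(A)$ says how often an atom is counted in $H(S_A)$. Monotonicity and submodularity say exactly that the atom is never counted negatively in a conditional entropy or a conditional mutual information. Without such a condition, the joint entropies themselves would qualify as atoms.

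**Definition 2 (Decomposition).** A decomposition for $n$ variables is a finite family of summation rules $r_\lambda$ and real functions $\Psi_\lambda$ of the joint distribution, called atoms, such that for every system

$$H(S_A)=\sum_\lambda r_\lambda(A)\,\Psi_\lambda(\mathbf S),\qquad A\subseteq[n].\tag{1}$$

Atoms do not depend on labels: $\Psi_\lambda(\mathbf S)=\Psi_\lambda(\mathbf S')$ if $S_i$ and $S_i'$ determine each other for every $i$.

By linearity, every expression $f$ satisfies

$$f(\mathbf S)=\sum_\lambda f(r_\lambda)\,\Psi_\lambda(\mathbf S).\tag{2}$$

Yeung's I-measure [12] is the decomposition with rules $r_B(A)=\mathbb 1\{A\cap B\ne\varnothing\}$ for nonempty $B$. SID, after its three equal synergy atoms are merged, adds the rule $r_{\rm syn}(A)=\min\{|A|,2\}$. Definition 2 also includes the proposal in [2] that a synergy among $m$ variables be counted $m-1$ times.

**Axiom 1 (Nonnegativity).** $\Psi_\lambda(\mathbf S)\ge0$ for all $\lambda$ and $\mathbf S$.

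**Axiom 2 (Additivity).** If $\mathbf C$ and $\mathbf D$ are independent, then $\Psi_\lambda(\mathbf{CD})=\Psi_\lambda(\mathbf C)+\Psi_\lambda(\mathbf D)$ for all $\lambda$.

**Axiom 3 (Non-locking).** There is a constant $L$ such that $|\Psi_\lambda(\mathbf S^M)-\Psi_\lambda(\mathbf S)|\le L\,H(M)$ for all $\lambda$, $\mathbf S$ and $M$.

Locking comes from the study of secret keys [9]. The version in [8] is one-sided and gives the message to one source. Axiom 3 is two-sided, gives it to all variables, and permits any constant. It expresses continuity in an entropy distance like that of Matveev and Portegies [13].

The following lemma is proved in Appendix A.

**Lemma 1 (Almost Additivity).** Under Axioms 2 and 3, all jointly distributed systems $\mathbf C,\mathbf D$ satisfy

$$|\Psi_\lambda(\mathbf{CD})-\Psi_\lambda(\mathbf C)-\Psi_\lambda(\mathbf D)|\le 2L\,I(\mathbf C;\mathbf D).$$

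## III. Three-variable System Information Decomposition

Let $I_3=I(S_1;S_2)-I(S_1;S_2|S_3)$ be the co-information. The SID atoms are determined by the redundancy $\operatorname{Red}$ [2], as follows, with $\{i,j,k\}=\{1,2,3\}$.

| Atom | Value | Rule |
|---|---|---|
| redundant | $\operatorname{Red}$ | $r_{\{1,2,3\}}$ |
| shared by $i,j$ only | $I(S_i;S_j)-\operatorname{Red}$ | $r_{\{i,j\}}$ |
| private to $i$ | $H(S_i\mid S_j,S_k)$ | $r_{\{i\}}$ |
| synergistic | $\operatorname{Red}-I_3$ | $r_{\rm syn}$ |

Equation (1) follows from the I-measure and the identity $r_{\{1,2\}}+r_{\{1,3\}}+r_{\{2,3\}}=r_{\{1,2,3\}}+r_{\rm syn}$. Axiom 1 is equivalent to the bounds of Rosas et al. [11],

$$\max\{0,I_3\}\le\operatorname{Red}\le\min_{i\ne j}I(S_i;S_j).\tag{3}$$

The Gács–Körner redundancy of [2] violates (3). For three independently and slightly corrupted copies of a fair bit it is zero, while $I_3$ is close to one. The upper bound in (3) is a nonnegative choice [11], but it is not additive, as three bits shared by three different pairs show. The additive measure of [10] requires a distinguished target.

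**Definition 3 (Redundancy).** Let

$$\rho(X;Y,Z)=I(X;Y)+I(X;Z)-\inf_{U,V}\big[I(U,V;Y,Z)+I(X;Y|U)+I(X;Z|V)\big],$$

where $U,V$ range over all finite variables jointly distributed with $X,Y,Z$. Set

$$\operatorname{Red}=\tfrac13\big[\rho(S_1;S_2,S_3)+\rho(S_2;S_1,S_3)+\rho(S_3;S_1,S_2)\big].$$

**Theorem 1.** For $n=3$, the SID given by Definition 3 is symmetric in the variables and satisfies Axioms 1, 2 and 3.

The proof is in Appendix B. Thus the axioms are consistent in the setting for which SID was designed.

## IV. Limitations of General Summation Rules

**Theorem 2.** Let $n\ge44$, and consider any decomposition as in Definition 2 that satisfies Axioms 1 and 2. There are an atom $\lambda$ and a constant $\kappa>0$ such that, for infinitely many integers $t$, some jointly distributed systems $\mathbf C,\mathbf D$ satisfy

$$\Psi_\lambda(\mathbf C)=\Psi_\lambda(\mathbf D)=0,\qquad \Psi_\lambda(\mathbf{CD})\ge\kappa,$$

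$$I(\mathbf C;\mathbf D)=O(1/t),\qquad H(\mathbf{CD})=O(t\log t).$$

In particular, no decomposition for $n\ge44$ variables satisfies Axioms 1, 2 and 3.

Taking $\lfloor\sqrt t\rfloor$ independent copies makes $\Psi_\lambda(\mathbf{CD})$ arbitrarily large while $I(\mathbf C;\mathbf D)$ still tends to zero.

The proof builds a long chain of Gaussian links, with two variables $E$ and $F$ at opposite ends. The summation rules force some atom of the chain to be counted in both $H(E)$ and $H(F)$. We then rotate two independent chains into each other, slowly along their length. This splits their union into two almost independent systems, one without $E$ and one without $F$. The pentagon below is Lovász's umbrella [15], and the slow rotation follows the twist of Lieb, Schultz and Mattis [16].

### A. The link

Let $\gamma=(\sqrt5-1)/2$, so that $\gamma^2=1-\gamma$. Indices $e$ lie in $\mathbb Z_5$. Let $(x_e)$ be centered and jointly Gaussian, with

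$$\mathbb E x_e^2=1,\qquad \mathbb E x_ex_{e+1}=\gamma,\qquad \mathbb E x_ex_{e+2}=0.$$

Let $(y_e)$ be an independent copy. Split $x_e$ into two shares,

$$A_e=x_e+\gamma^{-1}x_{e+3}+y_e,\qquad B_e=-\gamma^{-1}x_{e+3}-y_e.$$

For any family $(z_e)$ write $\tilde z_e=z_e-\gamma z_{e+1}$. A *link* $\mathsf L$ consists of the 20 scalars $A_e,\tilde A_e,B_e,\tilde B_e$. Its *A-end* is $(A_e,\tilde A_e)_e$ and its *B-end* is $(B_e,\tilde B_e)_e$. Define the expression

$$Q(\mathsf L)=\sum_{e\in\mathbb Z_5}I(A_e;\tilde B_e\mid B_e,\tilde A_e).$$

For two independent links $\mathsf L,\mathsf L'$, define two more variables,

$$\Delta_A=(A_e-A'_e)_{e=0,1,2},\qquad \Delta_B=(B_e-B'_e)_{e=0,1,2}.$$

**Definition 4 (Null Term).** Let $U,V,W$ be sets of these variables. The expression $I(U;V|W)$ is *null* if, in this Gaussian model, $\operatorname{Cov}(U|V,W)$ is nonsingular and equals $\operatorname{Cov}(U|W)$.

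The next lemma is proved in Appendix C. It shows that the equality of $Q$ on two links can be certified by adjoining a variable at either end.

**Lemma 2 (Transport).** In the Gaussian model, $Q(\mathsf L)=5\log(1/\gamma)>3.4$. Moreover, there are finitely many null terms $T_j$ in the 41 variables $\mathsf L,\mathsf L',\Delta_A$, and signs, such that

$$Q(\mathsf L)-Q(\mathsf L')=\sum_j\pm T_j\tag{4}$$

is an identity between expressions, valid for every set function. The same holds with $\Delta_B$ in place of $\Delta_A$.

Let $N_A$ and $N_B$ be the sums $\sum_jT_j$, without signs, for these two identities.

### B. The chain

Take independent links $\mathsf L^1,\dots,\mathsf L^{2t+1}$ and *sites* $0,\dots,2t+1$. Link $j$ has its ends at sites $j-1$ and $j$, with A-ends at odd sites and B-ends at even sites. Form 42 vector-valued variables.

- $G$ consists of 20 variables. Each lists one of the 20 link scalars over all odd links.
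- $G'$ consists of the corresponding 20 variables for the even links.
- $\Delta_A$ lists the A-differences of the pairs $(\mathsf L^{2j-1},\mathsf L^{2j})$, $1\le j\le t$.
- $\Delta_B$ lists the B-differences of the pairs $(\mathsf L^{2j+1},\mathsf L^{2j})$, $1\le j\le t$.

There are $m=O(t)$ scalar coordinates. Each is a linear function of the link ends at a single site, and we assign it to that site.

Put $\varepsilon=1/t$ and $k=t^6$. Add independent $\mathcal N(0,\varepsilon^2)$ noise to every coordinate, and call the result $Z\in\mathbb R^m$. Clip each coordinate to $[-k,k]$, multiply by $k$, and round down. This gives an integer vector $Y$, and hence 42 finite variables.

Finally, let $E$ be the tuple of the 20 quantized scalars of link $2t+1$, and let $F$ be that of link 1. These 44 variables form the system $\mathbf X$. If $n>44$, the remaining variables are constant.

Let $q=Q(G)-Q(G')$, and define the expression

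$$f=q-N_A(G,G',\Delta_A\mid E)-N_B(G,G',\Delta_B\mid F),$$

where the bar adds $E$ or $F$ to the conditioning in every term. This expression does not depend on $t$.

**Lemma 3.** (i) Every summation rule $r$ satisfies $f(r)\le10\min\{r(E),r(F)\}$.

(ii) $f(\mathbf X)=5\log(1/\gamma)+O(1/t)$.

Let $\mathbf X^\circ$ be an independent copy of $\mathbf X$, with $E$ and $F$ replaced by constants.

**Lemma 4 (Twist).** There are systems $\mathbf C,\mathbf D$ such that

1. $(C_i,D_i)$ and $(X_i,X_i^\circ)$ determine each other for every $i$;
2. the variable $E$ is constant in $\mathbf C$, and the variable $F$ is constant in $\mathbf D$;
3. $I(\mathbf C;\mathbf D)=O(1/t)$ and $H(\mathbf{CD})=O(t\log t)$.

Both lemmas are proved in Appendix D.

*Proof of Theorem 2.* For large $t$, equation (2) and Lemma 3(ii) give

$$\sum_\lambda f(r_\lambda)\Psi_\lambda(\mathbf X)\ge3.$$

By Axiom 1, some $\lambda$ with $f(r_\lambda)>0$ satisfies

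$$\Psi_\lambda(\mathbf X)\ge\kappa:=3\Big/\sum_\mu\max\{f(r_\mu),0\}.$$

There are finitely many atoms, so one $\lambda$ serves for infinitely many $t$. By Lemma 4(1) and Axioms 1 and 2,

$$\Psi_\lambda(\mathbf{CD})=\Psi_\lambda(\mathbf X)+\Psi_\lambda(\mathbf X^\circ)\ge\kappa.$$

Lemma 3(i) gives $r_\lambda(E)>0$ and $r_\lambda(F)>0$. In $\mathbf C$ we have $0=H(E)=\sum_\mu r_\mu(E)\Psi_\mu(\mathbf C)$, and all terms are nonnegative. Hence $\Psi_\lambda(\mathbf C)=0$. Likewise $\Psi_\lambda(\mathbf D)=0$, using $F$. Lemma 4(3) supplies the two estimates. Axiom 3 would then contradict Lemma 1 for large $t$. ∎

**Remark 1 (Infinitely Many Atoms).** Suppose that $\Psi(\mathbf S)$ is a positive measure on a family of summation rules, additive over independent systems, and that (1) is an integral. Put $\Phi(\mathbf S)=\int\max\{f(r),0\}\,d\Psi(\mathbf S)$. The same proof gives $\Phi(\mathbf{CD})\ge3$ and $\Phi(\mathbf C)=\Phi(\mathbf D)=0$. Thus this fixed weighted total of atoms locks.

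## V. Discussion

*Size of the failure.* Theorem 2 excludes more than a Lipschitz bound. For $1/2<\alpha\le1$, the defect in Lemma 1 cannot be bounded by a constant times $I(\mathbf C;\mathbf D)^\alpha H(\mathbf{CD})^{1-\alpha}$, because this quantity tends to zero on our systems. The phenomenon resembles the non-robustness of conditional information inequalities found by Kaced and Romashchenko [14]. Here it concerns the additivity of atoms.

*What can be kept.* The I-measure satisfies Axioms 2 and 3 for every $n$, but has negative atoms. Axioms 1 and 3 can also hold together. Triangulate the polyhedral cone of polymatroids, and take as atoms the coordinates of the entropy vector in a simplicial cone containing it. These coordinates are continuous and piecewise linear, hence Lipschitz. For $n\ge44$, Theorem 2 shows that this construction cannot be made additive.

*Limits of the result.* We do not know the smallest $n$ at which the axioms conflict; it lies between 4 and 44. Theorem 2 does not exclude nonnegative additive decompositions that lock, or continuity bounds that grow with the alphabets. It also does not address single-target PID, or rules that count an atom negatively in a conditional mutual information. Within the program of [2], it shows that enlarging the set of atoms and changing their polymatroid rules cannot retain all three axioms for every $n$.

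## Appendix: Proofs of Main Results

### A. Proof of Lemma 1

We first remove the dependence by a random permutation, using the soft-covering argument that originates in [17].

Put $I=I(\mathbf C;\mathbf D)$ and $K=\lceil2^{NI}\rceil$. Let $(\mathbf C^N,\mathbf D^N)$ consist of $N$ independent copies. For a permutation $\pi$ of the copies, let $P_\pi$ be the law of $(\mathbf C^N,\pi\mathbf D^N)$. Let $\bar P$ be the average of $P_\pi$ over all $\pi$, and let $R$ be the product of the laws of $\mathbf C^N$ and $\mathbf D^N$.

Choose $\pi_1,\dots,\pi_K$ independently and uniformly. Jensen's inequality, applied to $\pi_2,\dots,\pi_K$, gives

$$\mathbb E\,D_{\rm KL}\Big(\frac1K\sum_jP_{\pi_j}\,\Big\|\,R\Big)\le\mathbb E\log\Big(\frac{P_{\pi_1}(w)}{KR(w)}+\frac{\bar P(w)}{R(w)}\Big),\qquad w\sim P_{\pi_1}.$$

The quantity $\iota=\log(P_{\pi_1}(w)/R(w))$ is a sum of $N$ bounded i.i.d. variables of mean $I$. Both $\bar P$ and $R$ are uniform given the types of the two blocks. Hence $\bar P(w)/R(w)$ is at most the reciprocal of the probability of the type of the first block. The right side is therefore at most

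$$1+\mathbb E|\iota-NI|+H(\text{type of }\mathbf C^N)=O(\sqrt N).$$

Fix permutations that attain this bound. Let $J$ be uniform on $[K]$ and independent of everything else, and let $\mathbf W$ be the union of $\mathbf C^N$ and $\pi_J\mathbf D^N$. The systems $\mathbf W^J$ and $(\mathbf C^N\mathbf D^N)^J$ differ only in labels. Axioms 2 and 3 give

$$|\Psi_\lambda(\mathbf W)-N\Psi_\lambda(\mathbf{CD})|\le2L\log K.\tag{5}$$

Marton's inequality [18] states that a law $P$ on $N$ letters and a product law $R$ have a coupling in which the expected number of differing letters is at most $\sqrt{(N\ln2/2)D_{\rm KL}(P\|R)}$. So $\mathbf W$ can be coupled to $\mathbf W'\sim R$ with $o(N)$ expected differences.

Let $M$ record, at each position, a blank if the letters agree and both letters otherwise. Then $H(M)=o(N)$, and $\mathbf W^M$ and $(\mathbf W')^M$ differ only in labels. Thus

$$\Psi_\lambda(\mathbf W)=\Psi_\lambda(\mathbf W')+o(N)=N\Psi_\lambda(\mathbf C)+N\Psi_\lambda(\mathbf D)+o(N).$$

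Combine this with (5), divide by $N$, and let $N\to\infty$. ∎

### B. Proof of Theorem 1

The function $\rho$ is symmetric in $Y,Z$, so $\operatorname{Red}$ is symmetric. Write $\Gamma$ for the bracket in Definition 3.

*Nonnegativity.* Constant $U,V$ give $\rho\ge0$, and $U=V=X$ gives $\rho\ge I_3$. For all $U,V$,

$$I(U;Y)+I(X;Y|U)\ge I(X;Y),\qquad I(V;Z)+I(X;Z|V)\ge I(X;Z).$$

Hence $\Gamma\ge I(X;Y)$ and $\Gamma\ge I(X;Z)$. Also,

$$I(U,V;Y,Z)\ge I(U;Y)+I(V;Z)-I(Y;Z),$$

so $\Gamma\ge I(X;Y)+I(X;Z)-I(Y;Z)$. Therefore $\rho$, and with it $\operatorname{Red}$, satisfies (3).

*Additivity.* Let $(X,Y,Z)$ and $(X',Y',Z')$ be independent. Independent choices of auxiliary variables show that $\inf\Gamma$ is subadditive. Conversely, for arbitrary $U,V$,

$$\begin{aligned}
I(U,V;Y,Y',Z,Z')&=I(U,V;Y,Z)+I(U,Y,V,Z;Y',Z'),\\
I(X,X';Y,Y'|U)&\ge I(X;Y|U)+I(X';Y'|U,Y),\\
I(X,X';Z,Z'|V)&\ge I(X;Z|V)+I(X';Z'|V,Z).
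\end{aligned}$$

The right sides add up to $\Gamma$ for the first triple with auxiliaries $U,V$, plus $\Gamma$ for the second with auxiliaries $(U,Y),(V,Z)$. Thus $\inf\Gamma$ is additive, and so are all the atoms.

*Non-locking.* Any $U,V$ can be realized jointly with a given $M$. Append $M$ to one of $X,Y,Z$. Each of the five terms in $I(X;Y)+I(X;Z)-\Gamma$ then increases by an amount in $[0,H(M)]$, and at most two terms of each sign change. So $\rho$ changes by at most $2H(M)$. Appending $M$ to all three variables changes $\operatorname{Red}$ by at most $6H(M)$. The other atoms are fixed linear combinations of $\operatorname{Red}$ and joint entropies. ∎

### C. Proof of Lemma 2

Regard centered Gaussian scalars as vectors, with covariance as inner product. The *residual* of a variable given $W$ is its component orthogonal to the span of $W$.

**Step 1: Geometry of the link.** The covariance matrix of $(x_e)$ has eigenvalues $1+2\gamma\cos(2\pi j/5)$. Three are positive and two are zero, so the family exists and has rank three. Comparing covariances with all five $x_e$ gives

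$$\tilde x_{e+2}=x_{e+1}-\gamma x_e.\tag{6}$$

The families $y$, $A$ and $B$ obey the same relation. Thus each end is spanned by any three consecutive members of its family. Together the two ends span all the $x_e$ and $y_e$, a space of dimension six. Hence each end has dimension three, and their spans intersect trivially.

Put $K_e=\{B_e,\tilde A_e\}$. Both members of $K_e$ are orthogonal to $x_e$ and $x_{e+1}$. For $B_e$ this is immediate. For

$$\tilde A_e=\tilde x_e+\gamma^{-1}x_{e+3}-x_{e+4}+\tilde y_e,$$

the two covariances are $1-\gamma^2-\gamma=0$ and $0$. Since $A_e+B_e=x_e$, we obtain these residuals.

| Variable | Given | Residual |
|---|---|---|
| $A_e$ | $K_e$ | $x_e$ |
| $A_{e+1}$ | $K_e,\tilde B_e$ | $x_{e+1}$ |
| $\tilde B_e$ | $K_e$ | $\tilde x_e$ |
| $\tilde B_{e+2}$ | $K_e,A_e$ | $\tilde x_{e+2}$ |

In the second row, the conditioning space is spanned by $K_e$ and $B_{e+1}$, all orthogonal to $x_{e+1}$. In the fourth, it contains $\tilde A_{e+2}=A_{e+1}-\gamma A_e$. By (6), $\tilde x_{e+2}$ is orthogonal to $K_e$ and to $x_e$, and hence to $A_e$.

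Because $A_e=\tilde A_e+\gamma A_{e+1}$, the residual of $A_e$ given $K_e,\tilde B_e$ is $\gamma x_{e+1}$. Each term of $Q$ therefore equals $\log(1/\gamma)$.

**Step 2: Two rules.** Write $\approx$ when two expressions differ identically by a signed sum of null terms. Here $H$ is a formal symbol, and no differential entropy is evaluated.

(a) If $U$ has the same residual given $W$ and given $W'$, and this residual has nonsingular covariance, then $H(U|W)\approx H(U|W')$.

Indeed, the residual given $W\cup W'$ is the same. The difference is $I(U;W'|W)-I(U;W|W')$, and both terms are null.

(b) Suppose that $(W,X)$ and $(W,Y)$ have the same span, and that the components of $U$ are linearly independent modulo this span. Then

$$H(X|W)-H(Y|W)\approx H(X|W,U)-H(Y|W,U).$$

Indeed, the difference of the two sides is $H(U|W,Y)-H(U|W,X)$, and (a) applies.

**Step 3: Moving $Q$ to either end.** Expand each term of $Q$ in its first argument. Apply (a) to the first two rows of the table, shifting the summation index, and then apply (b) with $U=\{B_e,\tilde B_e\}$:

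$$\begin{aligned}
Q&=\sum_e\big[H(A_e|K_e)-H(A_e|K_e,\tilde B_e)\big]\\
&\approx\sum_e\big[H(A_{e+1}|K_e,\tilde B_e)-H(A_e|K_e,\tilde B_e)\big]\\
&\approx\sum_e\big[H(A_{e+1}|\tilde A_e)-H(A_e|\tilde A_e)\big].
\end{aligned}\tag{7}$$

Now expand in the second argument instead. Use the last two rows, and then (b) with $U=\{A_e,\tilde A_e\}$:

$$\begin{aligned}
Q&=\sum_e\big[H(\tilde B_e|K_e)-H(\tilde B_e|K_e,A_e)\big]\\
&\approx\sum_e\big[H(\tilde B_{e+2}|K_e,A_e)-H(\tilde B_e|K_e,A_e)\big]\\
&\approx\sum_e\big[H(\tilde B_{e+2}|B_e)-H(\tilde B_e|B_e)\big].
\end{aligned}\tag{8}$$

In the last step, $(B_e,\tilde B_{e+2})$ and $(B_e,\tilde B_e)$ both span the plane of $B_e,B_{e+1}$, by (6).

**Step 4: Passing to the other link.** Both (7) and (8) end in an expression

$$\sum_e\big[H(X_e|W_e)-H(Y_e|W_e)\big]$$

whose variables lie in one end. In both cases $(W_e,X_e)$ and $(W_e,Y_e)$ span the same plane, and $(X_e)_e$ is a permutation of $(Y_e)_e$.

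Let $\Delta$ be the difference variable for that end. Its components are linearly independent modulo the span of either link. Apply (b) with $U=\Delta$, and use $\sum_eH(X_e|\Delta)=\sum_eH(Y_e|\Delta)$, to get

$$Q(\mathsf L)\approx\sum_e\big[I(Y_e;W_e|\Delta)-I(X_e;W_e|\Delta)\big].\tag{9}$$

The same formula holds for $\mathsf L'$, with primed variables and the same $\Delta$.

The differences $X_e-X_e'$ and $W_e-W_e'$ lie in the span of $\Delta$, while $X_e,W_e$ are linearly independent modulo that span. Two applications of (a) give

$$I(X_e;W_e|\Delta)\approx I(X'_e;W_e|\Delta)\approx I(X'_e;W'_e|\Delta).$$

The same holds for $Y_e$. Substituting in (9) yields $Q(\mathsf L)\approx Q(\mathsf L')$, which is (4). ∎

### D. Proofs of Lemmas 3 and 4

We use a standard quantization estimate, where $h$ denotes differential entropy. Implicit constants do not depend on $t$.

**Lemma 5.** Let $Z\in\mathbb R^d$ be centered Gaussian, with covariance $\Sigma\succeq\varepsilon^2 I$ and bounded coordinate variances, where $\varepsilon\le1$. If a finite integer-valued vector $Y$ satisfies $\mathbb E(Y_j/k-Z_j)^2=O(k^{-2})$ for all $j$, then

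$$H(Y)\le h(Z)+d\log k+O\big(d^2/(k\varepsilon^2)\big).$$

The quantization of Section IV-B satisfies this hypothesis. It also satisfies $H(Y)\ge h(Z)+d\log k-O(d/k)$.

*Proof.* Let $U$ be independent and uniform on $[0,1)^d$, so that $H(Y)=h(Y+U)$. The covariance of $(Y+U)/k$ differs from $\Sigma$ by $O(1/k)$ in each entry. It is therefore at most $(1+O(d/(k\varepsilon^2)))\Sigma$. The upper bound follows because Gaussians maximize entropy for a given covariance.

For the stated quantization, the hypothesis follows from the Gaussian tail bound. Also $H(\lfloor kZ\rfloor)\ge h(kZ)$, since the fractional parts lie in a unit cube. The vector $\lfloor kZ\rfloor$ is determined by $Y$ and the variables $\lfloor kZ_j\rfloor\mathbb 1\{|Z_j|\ge k\}$. Each of these has entropy $O(1/k)$, again by the tail bound. ∎

**1) Proof of Lemma 3.**

(i) For a polymatroid $r$,

$$I(U;V|W)-I(U;V|W,E)=I(U;E|W)-I(U;E|V,W),$$

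and both terms on the right lie in $[0,r(E)]$. The expression $q$ has ten terms, so

$$q(r)\le q(r\mid E)+10\,r(E).$$

Apply (4) to the polymatroid $r(\,\cdot\cup E)-r(E)$. This gives $q(r\mid E)\le N_A(r\mid E)$. Since $N_B(r\mid F)\ge0$, we obtain $f(r)\le10\,r(E)$. The identity with $\Delta_B$ gives $f(r)\le10\,r(F)$ in the same way.

(ii) First consider two links and one difference variable. Adding the noise changes each conditional covariance matrix by $O(\varepsilon^2)$. This holds even when the conditioning variables have singular covariance, because their cross-covariances with any Gaussian vector lie in the range of that covariance.

In each null term and each term of $Q$, the conditional covariances of the first argument are nonsingular. These terms therefore change by $O(\varepsilon^2)$. By Lemma 5, quantization changes them by a further $O(1/(k\varepsilon^2))$, as the multiples of $\log k$ cancel. Thus every null term becomes $O(t^{-2})$, and $Q$ on one link becomes

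$$Q_*=5\log(1/\gamma)+O(t^{-2}).$$

The quantized links are independent and identically distributed, so

$$q(\mathbf X)=(t+1)Q_*-tQ_*=Q_*.$$

Given $E$, the coordinates of the last link are constant. The other coordinates of $G,G',\Delta_A$ form $t$ independent two-link blocks, which are independent of $E$. Hence $N_A(\mathbf X\mid E)=t\cdot O(t^{-2})$. The same argument, using the first link, gives $N_B(\mathbf X\mid F)=O(1/t)$. ∎

**2) Proof of Lemma 4.**

Assign an angle to each site:

$$\theta_0=0,\qquad \theta_s=\frac{(s-1)\pi}{4t-2}\quad(1\le s\le2t),\qquad \theta_{2t+1}=\frac\pi2.$$

Let $R_\theta(u,v)=(u\cos\theta+v\sin\theta,\,-u\sin\theta+v\cos\theta)$. Let $Z^\circ,Y^\circ$ be the copies of $Z,Y$ underlying $\mathbf X^\circ$.

**Step 1: The Gaussian twist.** For each coordinate $j$, assigned to site $s$, put

$$(Z_j^C,Z_j^D)=R_{\theta_s}(Z_j,Z_j^\circ).$$

Each coordinate depends on the link ends at its own site. So $Z^C$ and $Z^D$ are obtained by the original linear maps from the rotated link ends, plus rotated noise. The two rotated noise vectors are again independent and white. By data processing, $I(Z^C;Z^D)$ is at most the sum, over links, of the mutual information between the two rotated copies of a link.

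Choose orthonormal bases for the two ends of a link in which their cross-covariance is $\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)$. We have $0\le\sigma_i<1$, because the spans of the ends intersect trivially.

Suppose that the angles at the two ends differ by $\delta$. In each rotated copy the ends remain standard Gaussian, and $\sigma_i$ is replaced by $\sigma_i\cos\delta$. The joint differential entropy of the two copies is unchanged. Their mutual information is therefore

$$\sum_{i=1}^3\log\frac{1-\sigma_i^2\cos^2\delta}{1-\sigma_i^2}=O(\delta^2).$$

There are $2t+1$ links, each with $\delta=O(1/t)$. Hence $I(Z^C;Z^D)=O(1/t)$.

**Step 2: The integer twist.** As in [19], factor the rotation into shears:

$$R_\theta=\begin{pmatrix}1&\tan\frac\theta2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\sin\theta&1\end{pmatrix}\begin{pmatrix}1&\tan\frac\theta2\\0&1\end{pmatrix}.$$

Rounding the increment in each shear gives a bijection $\hat R_\theta$ of $\mathbb Z^2$. It is within $O(1)$ of $R_\theta$, uniformly for $0\le\theta\le\pi/2$, and equals $R_\theta$ at both endpoints. Put

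$$(Y_j^C,Y_j^D)=\hat R_{\theta_s}(Y_j,Y_j^\circ).$$

The vectors $Y^C$ and $Y^D$ define the first 42 variables of $\mathbf C$ and $\mathbf D$. In $\mathbf C$, keep $F$ from $\mathbf X$ and make $E$ constant. In $\mathbf D$, keep $E$ from $\mathbf X$ and make $F$ constant. Claims 1 and 2 follow.

**Step 3: The estimates.** The first link lies at sites with angle $0$, so $F$ is a function of $Y^C$. The last link lies at sites with angle $\pi/2$, so $E$ is a function of $Y^D$. Since the twist is a bijection,

$$I(\mathbf C;\mathbf D)=H(Y^C)+H(Y^D)-H(Y)-H(Y^\circ).$$

Apply the upper bound of Lemma 5 to the first two terms and its lower bound to the last two. Rotations preserve joint differential entropy, so

$$I(\mathbf C;\mathbf D)\le I(Z^C;Z^D)+O\big(m^2/(k\varepsilon^2)\big)=O(1/t).$$

Finally, $H(\mathbf{CD})\le2m\log(2k^2+1)=O(t\log t)$. ∎
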